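\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{font=\normalfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\spn}{span}

\title[Shifted harmonic hierarchies]{Shifted harmonic hierarchies and the number of faces of polyhedral approximations.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithmic factors, the least total number of faces of a polyhedral cone which approximates a fixed proper semialgebraic cone with error $\eps$. It is $\eps^{-\rho/2}$, where the integer $\rho$ is the dimension of the space of faces of the cone. For nonnegative forms of fixed degree in a fixed number $n\geq 3$ of variables, this exponent is attained by the harmonic hierarchy of Cristancho and Velasco after a random shift of its inequalities. The shift cannot always be omitted. For quadratic forms the optimal exponent is $\lfloor n^2/4\rfloor/2$, while every harmonic hierarchy has exponent at least $(n-1)^2/2$, and there is also a gap for quartics in three, four and five variables. As a by-product, the volume entropy of the Hilbert geometry of a semialgebraic convex body is an integer.
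\end{abstract}

\maketitle

\section{Introduction}

Let $R_j$ be the space of real forms of degree $j$ in $n\geq 3$ variables, let $N_j:=\dim R_j$, and let $P_{2k}\subseteq R_{2k}$ be the cone of nonnegative forms. Minimizing a form over the unit sphere $S$ is a linear problem over $P_{2k}$, and recognizing the moments of a measure on $S$ is the membership problem for the dual cone $P_{2k}^*$. Cristancho and Velasco~\cite{CV} replace both cones by polyhedra. For a finite set $X\subseteq S$ put
\[Q_X:=\{f\in R_{2k}: f(z)\geq 0\text{ for all }z\in X\}.\]
For an even polynomial $h$ which is nonnegative on $[-1,1]$, let $\hat\Gamma_h$ be the endomorphism of $R_{2k}$ given on $S$ by $\hat\Gamma_hf(x)=\int_S h(\langle x,y\rangle)f(y)\,d\mu(y)$, where $\mu$ is surface measure. We call $\hat\Gamma_h(Q_X)$ a {\it harmonic cone}. Using cubature nodes and the kernels of Fang and Fawzi~\cite{FF}, they obtain harmonic cones $A_s=\hat\Gamma_{h_s}(Q_{X_s})\subseteq P_{2k}$ with $O(s^{n-1})$ facets and error $O(s^{-2})$.

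The short list of facets of $A_s$ is what makes their minimization algorithm optimization-free. The other faces matter as well. The extreme rays of $A_s$ are the inequalities of the approximate moment cone $A_s^*$, and the face lattice links the two descriptions. For these, McMullen's upper bound theorem only gives the estimate $O(s^{(n-1)\lfloor (N_{2k}-1)/2\rfloor})$. In this article we find how few faces any polyhedral hierarchy can have, we show that harmonic cones can be far from this limit, and we modify them so that they reach it.

Our main results hold for all semialgebraic cones and require two definitions. Let $C$ be a semialgebraic convex cone in a real vector space $V$ of dimension $N\geq 2$. We assume that $C$ is {\it proper}, that is, closed, pointed and full-dimensional. Fix $p\in\inter C$ and $\omega\in\inter C^*$ with $\omega(p)=1$, and let $T_\eps x:=x+\eps\,\omega(x)p$. An {\it $\eps$-approximation} of $C$ is a polyhedral cone $A$ such that
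\[T_\eps(C)\subseteq A\subseteq C.\]
For $C=P_{2k}$ we take $p=\|x\|^{2k}$ and let $\omega(f)$ be the mean of $f$ on $S$. Throughout the article, constants may depend on $(C,p,\omega)$, and thus on $n$ and $k$.

Next, let $C_j$ be the union of the relative interiors of the $j$-dimensional faces of $C$. This set is semialgebraic. When it is nonempty, the $j$-dimensional faces depend on $\rho_j(C):=\dim C_j-j$ parameters. The {\it dimension of the space of faces} of $C$ is
\[\rho(C):=\max_j\rho_j(C).\]
We omit $C$ from the notation when it is clear. These integers limit every polyhedral hierarchy.

\begin{theorem}\label{Thm: lower} Let $C$ be a proper semialgebraic cone and let $0<\eps\leq 1$.
\begin{enumerate}
\item The least number of extreme rays of an $\eps$-approximation of $C$ is $\Theta(\eps^{-\rho_1/2})$.
\item Every $\eps$-approximation of $C$ has $\Omega(\eps^{-\rho/2})$ faces.
\end{enumerate}
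\end{theorem}

To match the second bound we move the facets of a given approximation by small random amounts.

\begin{construction}[Shifted cones]\label{Const: shift} Let $A=\{x:\ell_1(x)\geq 0,\dots,\ell_m(x)\geq 0\}$ be an $\eps$-approximation of $C$, with the $\ell_i$ scaled so that $\ell_i(p)=1$. Draw independent exponential random variables $\xi_1,\dots,\xi_m$ with mean $\eps/\log(4m)$ and define
\[A^\xi:=\{x\in V:\ell_i(x)\geq \xi_i\,\omega(x)\text{ for }i=1,\dots,m\}.\]
\end{construction}

The next theorem is our main result.

\begin{theorem}\label{Thm: upper} For every proper semialgebraic cone $C$ there are constants $K,b$ with the following property. If $0<\eps\leq 1/3$ and $A$ is any $\eps$-approximation of $C$ defined by $m$ inequalities then, with probability at least $1/2$, the cone $A^\xi$ is a $3\eps$-approximation of $C$ with at most
\[K\,\eps^{-\rho/2}\log^b(m/\eps)\]
faces. In particular, the least number of faces of an $\eps$-approximation of $C$ is $\eps^{-\rho/2}$ up to a factor polylogarithmic in $1/\eps$.
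\end{theorem}

Since $A$ may be chosen with as few facets as possible, economy of facets and economy of faces can be had at the same time. For the hierarchy $(A_s)$ we obtain the following statement.

\begin{corollary}[Shifted harmonic hierarchies]\label{cor: harmonic} Fix $n\geq 3$ and $k\geq 1$, and let $\rho=\rho(P_{2k})$. For all large $s$ there are numbers $0\leq\xi_z=O(s^{-2})$, $z\in X_s$, such that
\[A_s^\xi=\left\{f\in R_{2k}:(\hat\Gamma_{h_s}^{-1}f)(z)\geq\xi_z\,\omega(f)\text{ for all }z\in X_s\right\}\]
is an $O(s^{-2})$-approximation of $P_{2k}$ with $O(s^{n-1})$ facets and $O(s^\rho\log^bs)$ faces. Every $O(s^{-2})$-approximation of $P_{2k}$ has $\Omega(s^\rho)$ faces.
\end{corollary}

Minimization over $A_s^\xi$ is still optimization-free (see Remark~\ref{Rem: free}). Our next result gives the exponent exactly for quadratic forms and asymptotically in large degree.

\begin{theorem}\label{Thm: rho} The following statements hold for $n\geq 3$ and $k\geq 1$:
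\begin{enumerate}
\item $\rho(P_2)=\lfloor n^2/4\rfloor$ and $\rho_1(P_2)=n-1$.
\item $\frac{n-1}{n}N_{2k-2}\leq\rho(P_{2k})\leq\frac{n-1}{n}(N_{2k}-1)$. Hence $\rho(P_{2k})\sim\frac{n-1}{n}N_{2k}$ for fixed $n$ as $k\to\infty$.
\item $\rho_1(P_{2k})\geq N_{2k-2}/n$.
\end{enumerate}
\end{theorem}

By part (3), a hierarchy for moments with error $O(s^{-2})$ needs $\Omega(s^{N_{2k-2}/n})$ inequalities. So, unlike for nonnegative forms, the exponent must grow with the degree. Our last theorem shows that the effect of the shift cannot always be obtained from a better kernel or a better cubature rule.

\begin{theorem}\label{Thm: unshifted} Fix $n\geq 3$ and $k\geq 1$. Every harmonic cone which is an $\eps$-approximation of $P_{2k}$ has $\Omega(\eps^{-(n-1)(N_k-1)/2})$ faces, with a constant independent of $X$ and $h$. This exponent is strictly larger than the optimal one if $k=1$, or if $k=2$ and $n\in\{3,4,5\}$.
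\end{theorem}

For quadratic forms, $A_s$ therefore has $\Omega(s^{(n-1)^2})$ faces, while $A_s^\xi$ has only $s^{\lfloor n^2/4\rfloor+o(1)}$. We do not decide whether unshifted harmonic cones can be optimal for the remaining pairs $(n,k)$, nor whether the logarithms in Theorem~\ref{Thm: upper} are needed.

Finally we record a consequence in metric geometry. The {\it volume entropy} of a convex body is $\liminf_{r\to\infty}\frac1r\log v_r$, where $v_r$ is the Holmes--Thompson volume of the ball of radius $r$ about a fixed interior point in the Hilbert metric (half the logarithm of the cross ratio).

\begin{corollary}\label{cor: entropy} The volume entropy of a semialgebraic convex body equals $\rho(C)$, where $C$ is the cone over the body. In particular it is an integer.
\end{corollary}

\subsection{Relationship with previous work.}
Every proper cone in dimension $N$ has $\eps$-approximations with $O(\eps^{-(N-2)/2})$ facets~\cite{Du}, and others with that many extreme rays~\cite{BI}. Arya, Arya, da Fonseca and Mount~\cite{AAFM} obtained the same bound for the total number of faces. Their bound is sharp for the cone over a ball, and it is the best we know of for $P_{2k}$. Theorems~\ref{Thm: lower} and~\ref{Thm: upper} replace $N-2$ by the correct value for each semialgebraic cone, while keeping the number of facets of a prescribed approximation. Erg\"ur~\cite{Er} bounds from below the number of facets of approximations of $P_{2k}$ when $n$ grows, which is a different regime.

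The closest work is that of Vernicos and Walsh~\cite{VW}. They show, for every convex body, that the exponent of approximation by polytopes with few flags is half the volume entropy. Our contribution is to compute this exponent for all semialgebraic bodies. The main step is the covering estimate of Theorem~\ref{Thm: cover}.

Several ideas in the proofs are borrowed. Bounding the number of vertices from below by the dimension of a set of extreme points goes back to Schneider and Wieacker~\cite{SW}, and Theorem~\ref{Thm: lower}(1) is a routine semialgebraic version of it. The alternation of smooth parametrization and rescaling in Section~\ref{Sec: cover} is modelled on Yomdin's work on volume growth~\cite{Yo}. Counting faces through a fixed family of test regions is the witness--collector method~\cite{DGGT}, also used in~\cite{AAFM,VW}. Exponential shifts and Lemma~\ref{lem: exp} come from graph clustering~\cite{MPVX}. Lemma~\ref{lem: good} uses Hilbert's perturbation method as presented in~\cite{Re,BIK}. Blekherman, Iliman and Kubitzke~\cite{BIK} show that up to $N_k-n$ general points are the zero set of a form in $P_{2k}$, which gives $\rho(P_{2k})\geq(n-1)(N_k-n)$.

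\section{Semialgebraic cones}\label{Sec: prelim}

\subsection{Tools from real geometry}
We freely use the basic properties of dimension and generic smoothness of semialgebraic sets and maps~\cite{BCR}. We also need two deeper results.

\begin{theorem}[Yomdin--Gromov~\cite{Yo,Gr}; see also~\cite{PW}]\label{Thm: YG} For every semialgebraic family of subsets of the unit ball of $\RR^N$ there is a constant $K$ with the following property. Each member $E$ of the family is the union of the images of at most $K$ maps $\phi:(0,1)^j\to\RR^N$ of class $\mathcal C^2$, with $j\leq\dim E$, whose partial derivatives of orders one and two have norm at most $1$.
\end{theorem}

\begin{theorem}[Comte--Lion--Rolin~\cite{CLR}]\label{Thm: CLR} Let $(E_\eps)_{0<\eps<1}$ be a semialgebraic family of sets of finite positive Lebesgue measure $v(\eps)$. Then $v$ is a polynomial in finitely many globally subanalytic functions of $\eps$ and their logarithms. Consequently, by Puiseux expansion, $v(\eps)\sim c\,\eps^{-a}\log^b(1/\eps)$ as $\eps\to0$ for some $c>0$, $a\in\mathbb Q$ and integer $b\geq 0$.
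\end{theorem}

\subsection{Order intervals and centers of faces}
Write $x\preceq y$ if $y-x\in C$, and let $[x,y]:=\{z:x\preceq z\preceq y\}$. For $q\in\inter C$, let $\|\cdot\|_q$ be the norm with unit ball $[-q,q]$. The {\it Thompson metric} on $\inter C$ is
\[d(x,y):=\min\{t\geq 0:e^{-t}x\preceq y\preceq e^tx\}.\]
In Sections~\ref{Sec: prelim}, \ref{Sec: cover} and~\ref{Sec: shift}, an unqualified {\it ball} is a closed ball for this metric.

\begin{lemma}\label{lem: crude} For $q\in\inter C$ and $\lambda,\theta\in(0,1]$, the interval $[\lambda q,q]$ is covered by at most $(3/(\lambda\theta))^N$ balls of radius $\theta$.
\end{lemma}
\begin{proof} By comparison of volumes, a maximal subset of $[\lambda q,q]$ which is $\lambda\theta$-separated for $\|\cdot\|_q$ has at most this many points. If $x,y\succeq\lambda q$ and $\|x-y\|_q\leq\lambda\theta$, then $y\preceq(1+\theta)x$ and $x\preceq(1+\theta)y$, so $d(x,y)\leq\theta$.
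\end{proof}

The smallest face containing a point $x\in C$ is $F(x)=\{y\in C:y\preceq tx\text{ for some }t>0\}$. The next lemma selects in each face a point which is central as seen from $q$.

\begin{lemma}\label{lem: centers} To each $q\in\inter C$ and each face $F$ one can assign a point $c_q(F)$ in the relative interior of $F$ so that:
\begin{enumerate}
\item $c_q(F)\preceq q$, and $y\preceq(N+1)c_q(F)$ for every $y\in F\cap[0,q]$.
\item The map $(q,x)\mapsto c_q(F(x))$ is semialgebraic. For fixed $q$, the centers of the $j$-dimensional faces form a set of dimension $\rho_j$, so the set $\Lambda_q$ of all centers has dimension $\rho$.
\item Every $z\in[0,q]$ can be written as $z=\sum_{i=1}^lw_ic_q(F_i)$ with $l\leq N$, $w_i>0$ and $F_1\supsetneq\dots\supsetneq F_l$.
\end{enumerate}
\end{lemma}
\begin{proof} Put $c_q(\{0\})=0$. If $\dim F=j\geq 1$ and $c$ is the centroid of the $j$-dimensional convex body $F\cap[0,q]$, then $c-(y-c)/j$ lies in this body whenever $y$ does. Hence $y\preceq(j+1)c$. The points of $F$ satisfying (1) thus form a nonempty compact convex set. Let $c_q(F)$ be its point of least norm, for a fixed Euclidean structure on $V$. By (1) the smallest face containing $c_q(F)$ is $F$.

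This definition is first order, so the map in (2) is semialgebraic. For fixed $q$, its fibers in $C_j$ are the relative interiors of the $j$-dimensional faces. This proves (2).

For (3), suppose $z\neq 0$, let $F_1=F(z)$ and let $w_1$ be the largest number with $z':=z-w_1c_q(F_1)\in C$. Then $z'\in[0,q]$ and $F(z')\subsetneq F_1$. Repeating this step we reach $0$ in at most $N$ steps.
\end{proof}

\section{Lower bounds}

Let $B:=\{x\in C:\omega(x)=1\}$, which we view as a convex body in a Euclidean space with origin $p$. A polyhedral cone $A\subseteq C$ is an $\eps$-approximation exactly when the polytope $\Pi=A\cap B$ contains $(1+\eps)^{-1}B$. Up to constant factors, this says that $\Pi$ is within Hausdorff distance $\eps$ of $B$.

\begin{proof}[Proof of Theorem~\ref{Thm: lower}] We may assume that $\eps$ is small.

(1) The extreme points of $B$ form a semialgebraic set of dimension $\rho_1$. The support function $H$ of $B$ is semialgebraic, hence $\mathcal C^2$ on a dense open semialgebraic set $U$. For $u\in U$, the maximum of $\langle u,\cdot\rangle$ on $B$ is attained at $\nabla H(u)$. The closed convex hull of $\nabla H(U)$ therefore has support function $H$ and equals $B$. By Milman's theorem the closure of $\nabla H(U)$ contains all extreme points, so $\dim\nabla H(U)\geq\rho_1$. It follows that $\nabla H$ is bi-Lipschitz on some compact disc $D\subseteq U$ of dimension $\rho_1$.

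For each $u\in D$ the polytope $\Pi$ has a vertex $x$ with $\langle u,x\rangle\geq H(u)-O(\eps)$. For every $w$ of norm $\sqrt\eps$ we then have, uniformly in $u$,
\[\langle w,x-\nabla H(u)\rangle\leq H(u+w)-\langle u,x\rangle-\langle w,\nabla H(u)\rangle=O(\eps).\]
Thus $\|x-\nabla H(u)\|=O(\sqrt\eps)$. Every point of $\nabla H(D)$ is this close to a vertex, so there are $\Omega(\eps^{-\rho_1/2})$ vertices.

Conversely, parametrize the extreme points by Theorem~\ref{Thm: YG} and extend the maps continuously to the closed cubes. Let $\Pi$ be the convex hull of the images of grids of mesh $\sqrt\delta$. By Taylor's formula every extreme point, and hence every point of $B$, is within $O(\delta)$ of $\Pi$. Taking for $\delta$ a small multiple of $\eps$ gives the upper bound.

(2) We may assume $\rho>0$, so that $\rho=\rho_j$ with $0<j<N$. Choose $x_0\in C_j$ near which $C_j$ is a $\mathcal C^1$ manifold of dimension $\rho+j$ and $x\mapsto\spn F(x)$ is continuous on $C_j$. Let $W$ be a complement of $\spn F(x_0)$ containing $p$, and let $L:=\RR x_0\oplus W$. This subspace has codimension $j-1$.

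The tangent space of $C_j$ at $x_0$ contains $\spn F(x_0)$, so it is transverse to $L$. Hence $C_j\cap L$ has dimension $\rho+1$ near $x_0$. Its points $x$ near $x_0$ satisfy $\spn F(x)\cap L=\RR x$, so they span extreme rays of $C\cap L$. We conclude that $\rho_1(C\cap L)\geq\rho$.

If $A$ is an $\eps$-approximation of $C$ then $A\cap L$ is an $\eps$-approximation of $C\cap L$, because $p\in L$. By (1) it has $\Omega(\eps^{-\rho/2})$ extreme rays. Each of them is the intersection of $L$ with a face of $A$, and these faces are distinct.
\end{proof}

\section{Covering order intervals}\label{Sec: cover}

This section proves the estimate behind Theorem~\ref{Thm: upper}.

\begin{theorem}\label{Thm: cover} There is a constant $b$ such that, for $0<\eps\leq 1/3$, the interval $[\eps p,p]$ is covered by $O(\eps^{-\rho/2}\log^b(1/\eps))$ balls of radius one.
\end{theorem}

By Lemma~\ref{lem: centers}(3) a point of $C$ involves a whole chain of faces, and chains may depend on more than $\rho$ parameters. We will show that at a suitable scale only one face of the chain matters, and then change the base point and repeat. For this reason all estimates must be uniform in the base point $q$. We begin with the points which involve a single face.

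\begin{lemma}\label{lem: oneface} There is a constant $K_0$ such that, for all $q\in\inter C$ and $0<\lambda\leq 1/4$, the set $\Lambda_q+\lambda q$ is covered by at most $K_0\lambda^{-\rho/2}$ balls of radius $K_0$.
\end{lemma}
\begin{proof} Implied constants in this proof do not depend on $q$ or $\lambda$. By John's theorem there is a linear isomorphism $G:V\to\RR^N$ with $\|Gv\|\leq\|v\|_q\leq\sqrt N\|Gv\|$ for all $v$. The sets $G(\Lambda_q)$, over all such pairs $(q,G)$, form a semialgebraic family. By Theorem~\ref{Thm: YG}, the set $\Lambda_q$ is the union of the images of $O(1)$ maps $\phi:(0,1)^j\to C$, with $j\leq\rho$, whose derivatives of orders one and two are $O(1)$ in the norm $\|\cdot\|_q$.

Fix one such map and put $\psi(u):=\phi(u)+\lambda q$. If $u'$ is the point of $[\lambda,1-\lambda]^j$ nearest to $u$, then $\|\psi(u)-\psi(u')\|_q=O(\lambda)$. Since both points dominate $\lambda q$, they are at Thompson distance $O(1)$. It is therefore enough to cover $\psi([\lambda,1-\lambda]^j)$.

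Split $[\lambda,1-\lambda]$ into $O(\lambda^{-1/2})$ intervals, each shorter than both $\sqrt\lambda$ and its distance to $\{0,1\}$. Their products are $O(\lambda^{-\rho/2})$ boxes. If $u,u'$ lie in the same box then $2u-u'\in(0,1)^j$, so $\phi(2u-u')\succeq 0$. Taylor's formula gives
\[\phi(u')\preceq\phi(u')+\phi(2u-u')\preceq 2\phi(u)+O(\lambda)q.\]
Hence $\psi(u')\preceq O(1)\psi(u)$. By symmetry the image of each box has bounded diameter.
\end{proof}

Let $\cN(\eps)$ be the supremum, over $q\in\inter C$, of the least number of balls of radius one which cover $[\eps q,q]$. It is finite by Lemma~\ref{lem: crude}.

\begin{lemma}\label{lem: recursion} For every $a>\rho/2$ we have $\cN(\eps)=O(\eps^{-a})$ on $(0,1]$.
\end{lemma}
\begin{proof} We may write $a=\rho/2+(N+1)\eta$ with $0<\eta<1$. Let $\lambda_0\leq 1/30$ be a positive number to be chosen, and define $\lambda_1,\dots,\lambda_N$ by $\lambda_i^\eta=\lambda_{i-1}$. The $N+1$ open intervals $(\lambda_i,\lambda_i^\eta)$ are disjoint.

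Let $\eps\leq\lambda_N$ and $z\in[\eps q,q]$, and write $z=\sum_iw_ic_q(F_i)$ as in Lemma~\ref{lem: centers}(3). There are at most $N$ weights, so for some $\lambda=\lambda(z)\in\{\lambda_0,\dots,\lambda_N\}$ none of them lies in $(\lambda,\lambda^\eta)$. Let $i$ be the first index with $w_i\geq\lambda^\eta$ and put $c:=c_q(F_i)$. The terms before the $i$-th have sum $\preceq N\lambda q$. The remaining terms add up to a point of $F_i\cap[0,q]$, which lies between $\lambda^\eta c$ and $(N+1)c$. Therefore
\begin{equation}\label{eq: gap}
\lambda^\eta(c+\lambda q)\preceq z+\lambda q\preceq(N+1)(c+\lambda q).
\end{equation}
If there is no such index then \eqref{eq: gap} holds with $c=0\in\Lambda_q$.

Fix $\lambda$. By \eqref{eq: gap} and Lemma~\ref{lem: oneface}, the points $z+\lambda q$ with $\lambda(z)=\lambda$ lie in at most $K_0\lambda^{-\rho/2}$ intervals of the form $[\lambda^\eta e^{-K_0}y,(N+1)e^{K_0}y]$. By Lemma~\ref{lem: crude} they are covered by at most $K_1\lambda^{-\rho/2-N\eta}$ balls of radius one, where $K_1$ depends only on $C$.

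Suppose that $z+\lambda q$ lies in the ball of radius one about $y$. Then $z\preceq ey$. Since $q\preceq z/\eps$ and $\eps\leq\lambda$, we also have
\[e^{-1}y\preceq z+\lambda q\preceq\frac{2\lambda}{\eps}\,z.\]
As $2e^2<15$, this gives $z\in[\frac{\eps}{15\lambda}q',q']$ with $q':=ey$. We have proved
\begin{equation}\label{eq: rec}
\cN(\eps)\leq K_1\sum_{i=0}^N\lambda_i^{-\rho/2-N\eta}\,\cN\!\left(\frac{\eps}{15\lambda_i}\right)\qquad\text{for }\eps\leq\lambda_N.
\end{equation}

Choose $\lambda_0$ so that $(N+1)K_115^a\lambda_0^\eta\leq 1$, and let $M:=(3/\lambda_N)^N$. We claim that $\cN(\eps)\leq M\eps^{-a}$. For $\eps\geq\lambda_N$ this follows from Lemma~\ref{lem: crude}. For smaller $\eps$, the arguments on the right of \eqref{eq: rec} lie in $[2\eps,1]$. Induction on $\lceil\log_2(1/\eps)\rceil$ then yields
\[\cN(\eps)\leq M\eps^{-a}K_115^a\sum_{i=0}^N\lambda_i^\eta\leq M\eps^{-a}.\qedhere\]
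\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: cover}] For $x\in\inter C$ let $\Delta(x)$ be the maximum of $|\det(v_1,\dots,v_N)|$ over $v_1,\dots,v_N\in[-x,x]$. This function is semialgebraic and comparable to the Lebesgue measure of $[-x,x]$. It satisfies $\Delta(y)\leq e^{Nd(x,y)}\Delta(x)$.

The measure $d\nu=dx/\Delta(x)$ is invariant under dilations. The ball of radius $1/2$ about $x$ contains $x+\frac13[-x,x]$, and the ball of radius one is contained in $e[-x,x]$. So the $\nu$-measures of all balls of these two radii lie between two positive constants.

Let $v(\eps):=\nu([\eps p,p])$. It is the Lebesgue measure of the semialgebraic set
\[\{(x,t):x\in[\eps p,p],\ 0\leq t\leq 1/\Delta(x)\}.\]
By Theorem~\ref{Thm: CLR}, $v(\eps)\sim c\,\eps^{-a}\log^b(1/\eps)$. Since $v(\eps)=O(\cN(\eps))$, Lemma~\ref{lem: recursion} forces $a\leq\rho/2$.

Take a maximal subset of $[\eps p,p]$ with mutual distances greater than one. The balls of radius one about its points cover the interval. Those of radius $1/2$ are disjoint and lie in $[\eps p/2,2p]$. Hence the subset has $O(v(\eps/4))$ points.
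\end{proof}

\section{Shifted hierarchies}\label{Sec: shift}

The exponential distribution is useful because it leaves few near-ties, no matter how many competitors there are. We include the short proof of this known fact (see~\cite{MPVX}).

\begin{lemma}\label{lem: exp} Let $\xi_1,\dots,\xi_m$ be independent exponential variables with mean $\sigma$, let $a_1,\dots,a_m\in\RR$, and put $\zeta_i:=\xi_i-a_i$. The set $I:=\{i:\zeta_i\geq\max_j\zeta_j-\sigma\}$ satisfies $\Pr(|I|>t)\leq(1-1/e)^t$ for every integer $t\geq 1$.
\end{lemma}
\begin{proof} We may assume $t<m$. Condition on the set $J$ of indices of the $t$ largest $\zeta_i$ and on the values of all the others, the largest of which we call $v$. The variables $\zeta_i$ with $i\in J$ are then independent, each conditioned to exceed $v$. By memorylessness each exceeds $v+\sigma$ with probability at least $1/e$. If one of them does, then $I\subseteq J$.
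\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: upper}] Put $\sigma:=\eps/\log(4m)$. By the union bound, the event $\mathcal E$ that all $\xi_i\leq\eps$ has probability at least $3/4$.

We first check that $A^\xi$ is a $3\eps$-approximation on $\mathcal E$. Since $\omega\in A^*$ and $\omega(p)=1$, we can write $\omega=\sum_i\alpha_i\ell_i$ as a convex combination. For $x\in A^\xi$ this gives $(1-\sum_i\alpha_i\xi_i)\,\omega(x)\geq 0$. Hence $\omega(x)\geq 0$ and $x\in A\subseteq C$. On the other hand, $\ell_i+\eps\omega=\ell_i\circ T_\eps$ is nonnegative on $C$. So for $x\in C$ we have
\[\ell_i(T_{3\eps}x)\geq 2\eps\,\omega(x)\geq\eps(1+3\eps)\,\omega(x)\geq\xi_i\,\omega(T_{3\eps}x).\]

Next we choose test points, independently of $\xi$. Let $\theta:=1/(16\log(4m))$. The set $B+\eps p$ lies in $[\eps p,\kappa p]$ for a constant $\kappa\geq 1$. Cover this interval by balls of radius one using Theorem~\ref{Thm: cover}, and cover each of those by balls of radius $\theta/2$ using Lemma~\ref{lem: crude}. Picking a point of $B+\eps p$ in each small ball which meets it, we obtain a set $Y\subseteq B$ with
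\[|Y|=O\left(\theta^{-N}\eps^{-\rho/2}\log^b(1/\eps)\right)\]
such that each $x\in B$ has some $y\in Y$ with $d(x+\eps p,y+\eps p)\leq\theta$. Let $I(y)$ be the set of Lemma~\ref{lem: exp} for $a_i=\ell_i(y)$. The expectation of $|I(y)|^{N-1}$ is bounded in terms of $N$ alone. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq: markov}
\sum_{y\in Y}|I(y)|^{N-1}=O(|Y|).
\end{equation}

Assume $\mathcal E$ and \eqref{eq: markov}. Let $x$ be a vertex of the polytope $A^\xi\cap B$, choose $y\in Y$ as above, and let $t_i:=\ell_i(x)-\xi_i\geq 0$. Evaluating $\ell_i+\eps\omega\in C^*$ at $x+\eps p$ and at $y+\eps p$ we find
\[|\ell_i(y)-\ell_i(x)|\leq(e^\theta-1)\left(\ell_i(x)+2\eps+\eps^2\right)\leq 2\theta(t_i+4\eps)\leq t_i+\sigma/2.\]
Hence $\xi_i-\ell_i(y)\leq\sigma/2$ for all $i$, while $\xi_i-\ell_i(y)\geq-\sigma/2$ whenever $t_i=0$. So all inequalities which are tight at $x$ have their indices in $I(y)$. A vertex is determined by $N-1$ of its tight inequalities, and \eqref{eq: markov} shows that there are $O(|Y|)$ vertices.

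Almost surely no point of the $(N-1)$-dimensional affine space $\{\omega=1\}$ satisfies $N$ of the equations $\ell_i(x)=\xi_i$. The polytope is then simple, so each vertex lies in $2^{N-1}$ faces. Thus $A^\xi$ has $O(|Y|)$ faces, which is the claimed bound after enlarging $b$.

For the last assertion, apply this to an $(\eps/3)$-approximation with $\eps^{-O(1)}$ facets~\cite{Du} and use Theorem~\ref{Thm: lower}(2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: harmonic}] By~\cite[Theorem 1.1, Corollaries 1.5 and 2.3, Lemma 4.2]{CV} we have $A_s\subseteq P_{2k}$ and $|X_s|=O(s^{n-1})$, and for large $s$ the operator $\hat\Gamma_{h_s}$ is invertible, fixes $p$ and satisfies $\|\hat\Gamma_{h_s}^{-1}f-f\|_\infty=O(s^{-2})\|f\|_2$. On $P_{2k}$ we have $\|f\|_2=O(\omega(f))$. Therefore $A_s$ is a $Ks^{-2}$-approximation for some constant $K$. It is defined by the functionals $\ell_z(f)=(\hat\Gamma_{h_s}^{-1}f)(z)$, which satisfy $\ell_z(p)=1$. Now apply Theorems~\ref{Thm: upper} and~\ref{Thm: lower}.
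\end{proof}

\begin{remark}\label{Rem: free} The lower bound on $\min_Sf$ provided by the shifted cone has the closed form
\[\sup\{\lambda:f-\lambda\|x\|^{2k}\in A_s^\xi\}=\min_{z\in X_s}\frac{(\hat\Gamma_{h_s}^{-1}f)(z)-\xi_z\,\omega(f)}{1-\xi_z}.\]
It uses the same evaluations as the algorithm of~\cite{CV}.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor: entropy}] Let $\Phi(\eps)$ be the least number of maximal flags of a polytope within Hausdorff distance $\eps$ of the body. The main theorem of~\cite{VW} states that the volume entropy equals $2\liminf_{\eps\to0}\log\Phi(\eps)/\log(1/\eps)$. A homothety turns any such polytope into the base of an $O(\eps)$-approximation, and every face belongs to a maximal flag. So $\Phi(\eps)=\Omega(\eps^{-\rho/2})$ by Theorem~\ref{Thm: lower}. The polytopes in the proof of Theorem~\ref{Thm: upper} are simple and have $(N-1)!$ maximal flags per vertex. Hence $\Phi(\eps)\leq\eps^{-\rho/2-o(1)}$.
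\end{proof}

\section{Faces of cones of nonnegative forms}

\subsection{The optimal exponent}
We bound $\rho(P_{2k})$ from above by passing to the moment cone.

\begin{lemma}\label{lem: dual} Every proper semialgebraic cone satisfies $\rho(C^*)=\rho(C)$.
\end{lemma}
\begin{proof} Dualizing $T_\eps(C)\subseteq A\subseteq C$ gives $T_\eps^*(C^*)\subseteq T_\eps^*(A^*)\subseteq C^*$, where $T_\eps^*\ell=\ell+\eps\,\ell(p)\,\omega$. Thus $T_\eps^*(A^*)$ is an $\eps$-approximation of $C^*$, with the roles of $p$ and $\omega$ exchanged. It has as many faces as $A$. By symmetry the least number of faces is the same for $C$ and $C^*$, and Theorem~\ref{Thm: upper} shows that the exponents agree.
\end{proof}

For the lower bound we construct many faces. Call a tuple $Z=(z_1,\dots,z_r)\in S^r$ {\it good} if:
\begin{enumerate}[label=(\alph*)]
\item the map $R_{2k}\to(\RR^n)^r$, $g\mapsto(\nabla g(z_i))_i$, is surjective, and
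\item some $f\in P_{2k}$ vanishes on $S$ exactly at the points $\pm z_i$ and has positive definite Hessian along $S$ at each of them.
\end{enumerate}
Good tuples form an open set. Indeed, by (a) every nearby tuple $Z'$ admits a form $f'$ close to $f$ with $\nabla f'(z_i')=0$ for all $i$. Euler's identity gives $f'(z_i')=0$, and the condition on the Hessians together with compactness of $S$ gives (b).

\begin{lemma}\label{lem: good} There is a good tuple of length $\lceil N_{2k-2}/n\rceil$.
\end{lemma}
\begin{proof} The empty tuple is good. We show that a good tuple $Z$ of length $r$ with $nr<N_{2k-2}$ can be extended. Let $f$ be as in (b). By counting dimensions there is a nonzero $g\in R_{2k-2}$ which vanishes, together with its gradient, at every $z_i$. Changing its sign if necessary, we assume that $g$ takes a positive value.

Let $\kappa_i$ be the maximum of the ratio of the Hessians of $g$ and $f$ over the unit tangent vectors at $z_i$, and let $v_i$ be a maximizer. Then $\kappa_i$ is the upper limit of $g/f$ at $z_i$. Along the great circle through $z_i$ with direction $v_i$, the function $g/f$ extends analytically to $z_i$ with value $\kappa_i$.

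Choose a positive definite $u\in R_2$ such that, whenever $\kappa_i\neq 0$, the derivative of $ug/f$ at $z_i$ along this circle is nonzero. This is possible because each condition excludes a hyperplane of $R_2$. The supremum $M$ of $ug/f$ on $S\setminus\pm Z$ is finite and positive. By the choice of $u$, it is strictly larger than every $u(z_i)\kappa_i$, and so it is attained. Consequently $f_1:=f-ug/M$ is nonnegative and has positive definite Hessian at each $z_i$. Its other zeros form a nonempty compact set on which $g>0$. Pick one such zero $z$ and define
\[f_2:=f_1+\delta\,g\cdot\left(\|x\|^2-\langle x,z\rangle^2\right),\qquad\delta>0.\]

On $S\cap\{g>0\}$ the form $f_2$ is nonnegative and vanishes exactly at $\pm z$, with positive definite Hessian. On the compact set $S\cap\{g\leq 0\}$ the only zeros of $f_1$ are the $\pm z_i$, so $|g|=O(f_1)$ there. For small $\delta$ the form $f_2$ therefore verifies (b) for $(z_1,\dots,z_r,z)$.

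Finally, the forms in $gR_2$ have zero gradient at each $z_i$. Since $g(z)\neq 0$, their value and tangential derivatives at $z$, and hence their gradient at $z$, can be prescribed arbitrarily. So (a) holds as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: rho}] (1) The faces of the positive semidefinite cone correspond to the subspaces of $\RR^n$. The subspaces of dimension $r$ depend on $r(n-r)$ parameters, and $r=1$ gives the extreme rays.

(2) The cone $P_{2k}^*$ is generated by the evaluations at points of $S$. A face of dimension $j$ contains $j$ linearly independent evaluations, and it is the smallest face containing their sum. By Lemma~\ref{lem: centers}(2) we get $\rho_j(P_{2k}^*)\leq(n-1)j$. Proper faces lie in the boundary, so also $\rho_j(P_{2k}^*)\leq N_{2k}-1-j$ for $j<N_{2k}$. Adding the first inequality to $n-1$ times the second gives $n\rho_j(P_{2k}^*)\leq(n-1)(N_{2k}-1)$. The upper bound now follows from Lemma~\ref{lem: dual}.

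Let $r=\lceil N_{2k-2}/n\rceil$ and let $U\subseteq S^r$ be a nonempty open semialgebraic set of good tuples. The face $F_Z:=\{f\in P_{2k}:f|_Z=0\}$ determines $Z\in U$ up to order and signs. Hence $Z\mapsto c_p(F_Z)$ is a semialgebraic map with finite fibers, and $\rho(P_{2k})\geq(n-1)r$.

(3) Consider the pairs $(Z,f)$ where $Z\in U$ and $f$ spans an extreme ray of $F_Z$, with $\omega(f)=1$. They project onto $U$, so they form a set of dimension at least $(n-1)r$. The zeros of a nonzero form on $S$ have dimension at most $n-2$, so this set has dimension at most $\rho_1+(n-2)r$. Therefore $\rho_1\geq r$.
\end{proof}

\subsection{Harmonic cones without shifts}
The cone $Q_X$ contains every square, and the nodes cut the family of squares into many faces. To count these faces for arbitrary nodes we use the following result.

\begin{theorem}[Beck~\cite{Be}]\label{Thm: Beck} For every $D\geq 2$ there are $\beta,\gamma>0$ such that any $m$ points in $\RR^D$, fewer than $\beta m$ of which lie on any one hyperplane, span at least $\gamma m^D$ distinct hyperplanes.
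\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Thm: unshifted}] We may assume that $\eps$ is small. Let $A=\Gamma(Q_X)$ be an $\eps$-approximation, with $\Gamma=\hat\Gamma_h$. Since $A$ is full-dimensional and pointed, $\Gamma$ is invertible and $X$ is nonempty. After scaling $h$ we have $\Gamma p=p$ and $\omega\circ\Gamma=\omega$. So $\Gamma$ commutes with $T_\eps$, and it also commutes with rotations.

We first show that the nodes are dense. If $f\in P_{2k}$ then $\Gamma^{-1}T_\eps f$ is nonnegative on $X$. The same holds for every rotation of $f$, so $\Gamma^{-1}T_\eps f$ is nonnegative on all of $S$. Applying this to the elements of $\Gamma(Q_X)\subseteq P_{2k}$ we obtain $T_\eps(Q_X)\subseteq P_{2k}$. For $y\in S$ let $a:=\max_{z\in X}\langle z,y\rangle^2$. The form
\[\left(a\|x\|^2-\langle x,y\rangle^2\right)\|x\|^{2k-2}\]
lies in $Q_X$, has mean at most one and takes the value $a-1$ at $y$. Hence $1-a\leq\eps$. In other words, $X$ is $\sqrt\eps$-dense in $\RR\mathbb P^{n-1}$ for the metric given by the sine of the angle.

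Let $X'$ be a maximal $\sqrt\eps$-separated subset of $X$ for this metric. It has $m=\Theta(\eps^{-(n-1)/2})$ points. Let $g\in R_k$ satisfy $\max_S|g|=1$. The open balls of radius $\sqrt\eps/2$ about its zeros in $X'$ are disjoint and lie in a set of the form $\{|g|\leq O(\sqrt\eps)\}$. By compactness, the measure of this set tends to zero with $\eps$, uniformly in $g$. So every nonzero $g\in R_k$ has $o(m)$ zeros in $X'$.

Embed $X'$ in $\RR\mathbb P^{N_k-1}$ by the Veronese map of degree $k$, and apply Theorem~\ref{Thm: Beck} in an affine chart containing the image. We obtain $\Omega(m^{N_k-1})$ forms $g\in R_k$ with pairwise distinct zero sets in $X'$. Their squares belong to $Q_X$ and have pairwise distinct sets of tight inequalities. They lie in the relative interiors of distinct faces, so $Q_X$ and $A$ have $\Omega(m^{N_k-1})$ faces.

It remains to compare $(n-1)(N_k-1)$ with $\rho(P_{2k})$. For $k=1$ we have $(n-1)^2>\lfloor n^2/4\rfloor$. For $k=2$ and $n=3,4,5$ the first quantity equals $10$, $27$ and $56$, while Theorem~\ref{Thm: rho}(2) bounds the integer $\rho(P_4)$ by $9$, $25$ and $55$ respectively.
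\end{proof}

\begin{remark} If no nonzero form of degree $2k$ vanishes at $N_{2k}$ pairwise non-proportional nodes, then the base of $Q_X$ is a simple polytope. In that case the bound of Theorem~\ref{Thm: unshifted} also holds for the number of extreme rays of $A$, which is the number of inequalities needed to describe $A^*$.
\end{remark}

\end{document}
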